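\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sa}{\mathbf{a}}
\newcommand{\sn}{\mathbf{n}}
\newcommand{\hc}{\hat c}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How the Informed Fraction Shapes Optimal Traffic Spillover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transportation authority can use a public signal about the network state to keep traffic off a protected route. For two affine routes and one possible incident, Wu and Amin showed that every informed fraction of travelers above a threshold attains the minimum average spillover. We ask how far this property extends. Consider two routes and finitely many states, with convex costs on the protected route and polynomial costs of degree at most $d$, with nonnegative coefficients, on the other. We prove that enlarging the informed fraction multiplies the optimal spillover by at most $d$, and that this factor is tight. With three affine routes there is no finite factor. Our main result shows that with more routes the optimal spillover can follow a prescribed curve. Let $\tau$ be the share of demand allowed on the protected route, and let $0<\delta<\Lambda<1-\tau$. Every nonnegative continuous piecewise affine function on $[\delta,1]$ that is constant on $[\Lambda,1]$ is, up to a positive factor, exactly the optimal spillover of a two-state affine parallel network. If an additive constant is also allowed, the only uncertainty needed is an incident that raises the slopes of the unprotected routes. In particular, the best informed fractions can form any nonempty finite union of closed intervals in $(0,1-\tau)$.
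\end{abstract}

\section{INTRODUCTION}
An authority that broadcasts traffic information decides what to announce, but it has little control over how many travelers listen. Wu and Amin \cite{WA} studied this situation for an authority that wants to minimize \emph{spillover}, the average flow in excess of a threshold on a protected route. Their network has two parallel routes with affine costs, and an incident may raise the slope of the unprotected one. They found that the optimal spillover $V(\lambda)$, when positive, decreases in the informed fraction $\lambda$ up to a critical fraction and is constant afterwards. The authority therefore only needs enough listeners. If it has too many, it loses nothing, because it can make the signal noisier.

Wu and Amin proposed extending their analysis to more routes and more states. We take up the question on which this reading of their result depends: \emph{When the signal is redesigned optimally for each audience, how can the spillover vary with the size of the audience?}

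For two routes we find the exact worst-case cost of a larger audience. Suppose that the protected route has convex costs, and that the other route has polynomial costs of degree at most $d$ with nonnegative coefficients. Then, for any finite state space, $V(\mu)\le d\,V(\lambda)$ whenever $\mu\geq\lambda$ (Theorem \ref{thm:two}), and $d$ cannot be lowered (Proposition \ref{prop:tight}). Monotonicity thus survives additional states when costs are affine. With the quartic costs common in traffic planning, a larger audience can raise the optimal spillover by a factor arbitrarily close to four.

Our main result is that additional routes remove this structure, even with affine costs and two states. Normalize demand to one, let $\tau$ be the threshold, and fix $0<\delta<\Lambda<1-\tau$. Given any continuous piecewise affine $F\geq0$ on $[\delta,1]$ that is constant on $[\Lambda,1]$, we construct a parallel network with
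\[
V(\lambda)=C+\kappa F(\lambda)\quad\text{for all }\lambda\in[\delta,1],
\]
where $\kappa>0$ (Theorem \ref{thm:main}). The network can be chosen so that, as in \cite{WA}, an incident only raises the slopes of unprotected routes. Alternatively, if general state-dependent affine costs are allowed on those routes, it can be chosen with $C=0$. Then spillover can be eliminated at, say, informed fractions of exactly $20\%$ and $50\%$, and at no others. The factor $\kappa$ is small, so the theorem concerns the shape of $V$. A separate example shows a sizable effect with three routes.

The proof has two steps. First, we tune the slopes so that the spillover under \emph{full revelation} traces $F$. Second, we prevent the authority from flattening the peaks of $F$ by adding noise. For this we use two nearly identical routes whose effects cancel under full revelation, but which penalize any noise in proportion to the posterior variance of the state.

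The closest earlier work after \cite{WA} is that of Zhu and Savla \cite{ZS}, who minimize total travel time under partial participation. They prove monotonicity in the participation rate for a class of private policies, and show by numerical examples that it can fail for public policies. For fixed information structures, the effect of population sizes is simulated in \cite{MJ} and analyzed in \cite{WAO}. Public signals that reach all travelers are studied in \cite{BCKS,GHKK}, in the persuasion framework of \cite{KG}, and are compared with private signals in \cite{NX}. It is thus already known that more listeners can hurt. What we add is a tight bound on the harm for two routes, and an exact realization theorem for the \emph{optimized} value for many routes. The latter is in the spirit of the realization theorems for excess demand \cite{Deb}, although the methods are unrelated.

Sec.~\ref{sec:model} gives the model and Sec.~\ref{sec:two} treats two routes. Sec.~\ref{sec:BWE} constructs the networks and computes their equilibria under full revelation. Sec.~\ref{sec:many} proves the main theorem, and Sec.~\ref{sec:three} gives two examples with three routes.

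\section{Model}\label{sec:model}
\subsection{Network}
A unit mass of non-atomic travelers chooses from a finite set $R$ of parallel routes. Route $0$ is \emph{protected} and has a threshold $\tau\in(0,1)$. A state $\omega$ is drawn from a finite set according to a common prior with full support. The cost $c_r^\omega(f_r)$ of route $r$ is nonnegative, continuous and strictly increasing in its flow $f_r$.

An \emph{incident network} has two states, $\sa$ and $\sn$, and affine costs $c_r^\omega(f)=\alpha_r^\omega f+b_r$, where $\alpha_0^\sa=\alpha_0^\sn$ and $\alpha_r^\sa>\alpha_r^\sn$ for $r\ne0$. The networks of \cite{WA} are incident networks with two routes. In any two-state network, $p$ denotes the probability of $\sa$.

\subsection{Information Structure and Equilibrium}
An information structure $\pi=(\pi(s|\omega))$ draws a signal $s$ from a finite set of the authority's choice. We write $P(s)$ for the probability of $s$ and discard signals with $P(s)=0$. A fraction $\lambda\in[0,1]$ of travelers observes $s$, and all travelers know $\pi$. \emph{Full revelation} is the structure with $s=\omega$.

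The uninformed travelers choose a vector $u\in\mathbb R_+^R$ of total mass $1-\lambda$. After signal $s$, the informed travelers choose $z(s)\in\mathbb R_+^R$ of total mass $\lambda$. The flow is $f(s)=u+z(s)$. This profile is a \emph{Bayesian Wardrop equilibrium} if
\begin{equation}\label{eq:BWE}
\begin{aligned}
z_r(s)>0&\ \Rightarrow\ r\text{ minimizes }\E[c_r^\omega(f_r(s))\mid s],\\
u_r>0&\ \Rightarrow\ r\text{ minimizes }\E[c_r^\omega(f_r(s))].
\end{aligned}
\end{equation}
These are the optimality conditions for minimizing $\E\sum_r\int_0^{f_r(s)}c_r^\omega(t)\,dt$ over all profiles. This potential is strictly convex in $f$, so an equilibrium exists and its flow is unique; see \cite[Theorem 1]{WAO}.

\subsection{Information Design Problem}
With $f$ the equilibrium flow, the average spillover and the optimal spillover are
\[
L(\pi,\lambda)=\sum_sP(s)\,(f_0(s)-\tau)_+,\qquad V(\lambda)=\inf_\pi L(\pi,\lambda).
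\]

\section{Optimal Information Design on Two Routes}\label{sec:two}
Let $R=\{0,1\}$. In this section we write $u$ for $u_0$ and $y_s$ for $f_0(s)$. Define
\[
g_s(y)=\E[c_1^\omega(1-y)-c_0^\omega(y)\mid s],\qquad \bar g=\sum_sP(s)g_s(y_s).
\]
Each $g_s$ is strictly decreasing. An equilibrium consists of $u\in[0,1-\lambda]$ and $y_s\in[u,u+\lambda]$ such that
\begin{equation}\label{eq:two}
\begin{aligned}
y_s>u&\Rightarrow g_s(y_s)\ge0,&\qquad y_s<u+\lambda&\Rightarrow g_s(y_s)\le0,\\
u>0&\Rightarrow\bar g\ge0,& u<1-\lambda&\Rightarrow\bar g\le0.
\end{aligned}
\end{equation}
To adapt a structure to a larger audience, we issue each warning less often. This is modeled on the optimal structure of \cite{WA}.

\begin{theorem}\label{thm:two}
Let there be two routes. Suppose that every $c_0^\omega$ is convex and every $c_1^\omega$ is a polynomial of degree at most $d\geq1$ with nonnegative coefficients. Then
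\[
V(\mu)\le d\,V(\lambda)\qquad\text{for all }0\le\lambda\le\mu\le1.
\]
In particular, $V$ is nonincreasing when the costs are affine.
\end{theorem}

\begin{proof}
Let $(u,y)$ be an equilibrium for $(\pi,\lambda)$. We find $\pi'$ with $L(\pi',\mu)\le dL(\pi,\lambda)$. We write $(\hat u,\hat y)$ for an equilibrium for $(\pi',\mu)$.

Suppose first that $\bar g>0$, so that $u=1-\lambda\geq\hat u$. Take $\pi'=\pi$. If $\hat y_s>y_s$, then $\hat y_s>\hat u$ and $y_s<u+\lambda$. By \eqref{eq:two}, $g_s(\hat y_s)\ge0\ge g_s(y_s)$, which is impossible. Hence $\hat y\le y$, and we are done.

Now suppose that $\bar g\le0$. Put $b=\max\{u,\tau\}$ and $S^+=\{s:y_s>b\}$, so that
\begin{equation}\label{eq:loss}
L(\pi,\lambda)=b-\tau+\sum_{s\in S^+}P(s)(y_s-b).
\end{equation}
For $s\in S^+$, let $y_s'$ be the largest $y\le\min\{b+\mu,1\}$ with $g_s(y)\ge0$. By \eqref{eq:two}, it exists and $y_s'\ge y_s$. Set
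\[
t_s=\frac{g_s(b)-g_s(y_s)}{g_s(b)-g_s(y_s')}\in(0,1],
\]
and set $t_s=0$ for $s\notin S^+$. The structure $\pi'$ draws $s$ from $\pi$, announces it with probability $t_s$, and otherwise announces a new signal $\emptyset$. The posteriors of the signals in $S^+$ do not change. With $y'_\emptyset=b$, the choice of $t_s$ gives
\begin{equation}\label{eq:gap}
\sum_{s\in S^+\cup\{\emptyset\}}P'(s)g_s(y_s')=\sum_sP(s)g_s(\max\{y_s,b\})\le\bar g\le0.
\end{equation}
In particular, $g_\emptyset(b)\le0$ if $\emptyset$ has positive probability.

We claim that $\hat y\le y'$. If $\hat u\le b$ and $\hat y_s>y_s'$, then $g_s(\hat y_s)\ge0$ and $\hat y_s\le\min\{b+\mu,1\}$. This contradicts the maximality of $y'_s$ when $s\in S^+$, and contradicts $g_\emptyset(b)\le0$ when $s=\emptyset$. If $\hat u>b$, then $\hat y\ge y'$, because $\hat y_s<y_s'$ would give $s\in S^+$, $\hat y_s<\hat u+\mu$, and $g_s(\hat y_s)\le0\le g_s(y'_s)$. Moreover, $\hat u>0$ gives $\sum_s P'(s)g_s(\hat y_s)\ge0$, so \eqref{eq:gap} forces $\hat y=y'$. This proves the claim.

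For $1\le k\le d$, each chord of $x^k$ over an interval $[x,1-b]$ with $x\geq0$ has slope between $(1-b)^{k-1}$ and $k(1-b)^{k-1}$. The chord slope of $c_0^\omega$ over $[b,y]$ is positive and nondecreasing in $y$. Therefore
\[
\frac{g_s(b)-g_s(y_s)}{y_s-b}\le d\,\frac{g_s(b)-g_s(y'_s)}{y'_s-b},
\]
that is, $t_s(y_s'-b)\le d(y_s-b)$. By the claim and \eqref{eq:loss},
\[
L(\pi',\mu)\le b-\tau+\sum_{s\in S^+}P(s)t_s(y_s'-b)\le dL(\pi,\lambda).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:tight}
For every integer $d\ge1$ and all $0<\lambda\le\tau<1$, there are two-state networks satisfying the assumptions of Theorem \ref{thm:two} in which $V(1)/V(\lambda)$ is arbitrarily close to $d$. In these networks the state affects only the leading coefficient of $c_1^\omega$.
\end{proposition}

\begin{proof}
Let $\bar x=1-\tau$ and $0<w<\min\{\lambda,\bar x\}$. For small $p$, take
\[
c_0(y)=1+py^d,\qquad c_1^\sn(x)=px^d,\qquad c_1^\sa(x)=(A/p)\,x^d.
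\]
Choose $A$ so that the two routes have equal expected cost when route $0$ carries $\tau+w$ in state $\sa$ and $\tau+w-\lambda$ in state $\sn$. Then $A\to(\bar x-w)^{-d}$ as $p\to0$. For small $p$, route $0$ is the cheaper one in state $\sa$ and route $1$ is the cheaper one in state $\sn$. These flows are thus the equilibrium under full revelation, and $V(\lambda)\le pw$.

Now let everyone be informed, and let $A_s\le A/p$ be the posterior mean of the leading coefficient of $c_1^\omega$. In equilibrium $A_sf_1(s)^d\le1+p$. The spillover after $s$ is therefore at least $\varphi(A_s)_+$, where $\varphi(t)=\bar x-((1+p)/t)^{1/d}$. The function $\varphi$ is increasing and concave, and vanishes at $A_0=(1+p)\bar x^{-d}$. Hence
\[
\varphi(A_s)_+\ge\varphi(A/p)\,\frac{A_s-A_0}{A/p-A_0}.
\]
Since $\E A_s=A+p(1-p)$ for every $\pi$, we obtain
\[
\liminf_{p\to0}V(1)/p\ \ge\ \bar x\left(1-(1-w/\bar x)^d\right).
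\]
In particular $V(\lambda)>0$ for small $p$, by Theorem \ref{thm:two}. The right side, divided by $w$, tends to $d$ as $w\to0$.
\end{proof}

\section{Bayesian Wardrop Equilibrium in a Family of Affine Networks}\label{sec:BWE}
Fix $0<\delta<\Lambda<1-\tau$ and a continuous piecewise affine $F:[\delta,1]\to[0,\infty)$ that has $k$ pieces on $[\delta,\Lambda]$ and is constant on $[\Lambda,1]$. We build two networks in parallel. Version (a) will be an incident network, and version (b) will have $C=0$.

The routes are $0$, $1,\dots,N$ and $*$, where $N=k+3$. Under full revelation, informed travelers will spread over more and more of the routes $1,\dots,N$ in state $\sn$ as $\lambda$ grows. In state $\sa$ they will mainly use route $*$, whose cost is nearly flat. Each of the routes $3,\dots,N$ sets one slope of $V$. Routes $1$ and $2$ are the pair that penalizes noise.

\subsection{Constants}
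Extend $F$ to $[0,1]$ by making it equal to $F(\delta)+1$ on $[0,\delta/2]$ and affine on $[\delta/2,\delta]$. Let $\delta/2=\lambda_3<\lambda_4<\dots<\lambda_{N+1}=\Lambda$ be the endpoints of its pieces. Let $F_j$ be its slope on $I_j=[\lambda_j,\lambda_{j+1}]$, and put $F_2=0$. Define
\[
\xi_i=2\bigl(iF_i-(i-1)F_{i-1}\bigr)\quad(3\le i\le N),\qquad\Xi=\sum_{i=3}^N|\xi_i|.
\]
Set $\lambda_1=0$, choose $\lambda_2\in(0,\lambda_3)$ with $\Xi\lambda_2\le1/2$, and put $I_2=[\lambda_2,\lambda_3]$. The numbers
\[
h_i^0=\sum_{j=i}^N\frac{\lambda_{j+1}-\lambda_j}{j}\qquad(1\le i\le N)
\]
are positive and decreasing, and they sum to $\Lambda$. Choose $\rho>1$ with $\Lambda\rho/(\rho-1)<1-\tau$. Then choose $\alpha\in(0,1/2)$ so small that, with $H=N+1/\alpha$,
\begin{equation}\label{eq:alpha}
\frac{h_N^0}{\rho-1}>2\alpha,\qquad(1-\tau)\Bigl(1-\frac NH\Bigr)-\frac{\Lambda\rho}{\rho-1}>2N\alpha.
\end{equation}
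Put
\begin{equation}\label{eq:KM}
K=\frac{2\rho\,(2+8\sqrt{N+2})}{\sqrt\alpha},\qquad M=\frac{4K\Xi+2}{\lambda_2}.
\end{equation}
The last parameter is a sufficiently small $\eps>0$, and we set
\[
\zeta=\eps^4,\qquad U(\lambda)=\eps\,(F(\lambda)-F(\Lambda)).
\]
Constants in $O(\cdot)$ may depend on everything fixed before $\eps$, but never on $\eps$, $\lambda$ or $\pi$. The index $i$ always refers to one of the routes $1,\dots,N$.

\subsection{Costs}
We first define a \emph{normalized game} with two equally likely states $\sigma=\pm1$ and possibly negative costs
\[
\hc_r^\sigma(f)=k_r^\sigma\,(f-y_r^\sigma).
\]
The slopes are
\[
k_i^\sigma=1+\sigma\eta_i,\qquad k_*^\sigma=\alpha,\qquad k_0^+=\frac1\zeta,\qquad
k_0^-=\begin{cases}1/(\rho\zeta)&\text{in (a)},\\ 1/\zeta&\text{in (b)}.\end{cases}
\]
We determine $\eta_i$ and $y_r^\sigma$ from the equilibrium path that we want to obtain.

\paragraph{The path.} On $I_j$, for $2\le j\le N$, call routes $1,\dots,j$ \emph{$(+)$-active} and routes $j+1,\dots,N$ \emph{idle}. Route $*$ is \emph{$(-)$-active}. Route $0$ is $(-)$-active in (a) and idle in (b). We define continuous functions $X_r^\sigma$ and $W^\sigma$ on $[\lambda_2,\Lambda]$ that vanish at $\Lambda$, by prescribing their derivatives on each $I_j$:
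\begin{equation}\label{eq:path}
\begin{aligned}
&k_r^\sigma\dot X_r^\sigma=\dot W^\sigma,\quad k_r^{-\sigma}\dot X_r^{-\sigma}=2\dot U-\dot W^\sigma&&\text{if $r$ is $\sigma$-active},\\
&\dot X_r^+=\dot X_r^-=2\dot U/(k_r^++k_r^-)&&\text{if $r$ is idle},\\
&\dot W^\sigma=(1+2\dot UQ^\sigma)/(P^\sigma+Q^\sigma).
\end{aligned}
\end{equation}
Here $P^\sigma$ and $Q^\sigma$ are the sums of $1/k_r^\sigma$ and of $1/k_r^{-\sigma}$ over the $\sigma$-active routes. The last line is chosen so that
\begin{equation}\label{eq:unit}
\sum_{r\ \sigma\text{-active}}(\dot X_r^\sigma-\dot X_r^{-\sigma})=1\qquad(\sigma=\pm1).
\end{equation}
It follows that $\sum_r\dot X_r^+=\sum_r\dot X_r^-$. All these derivatives are smooth functions of $(\eps,\eta)$ near the origin. At the origin, $\dot W^+=1/(2j)$ and $\dot W^-=\alpha/2$.

\paragraph{The slopes.} We choose $\eta$ so that total flow is conserved. Let $S_j=\eta_1+\dots+\eta_j$. On $I_j$, up to errors $O(\eps^2+|\eta|^2)$, the $(+)$-active, $(-)$-active and idle routes contribute to $\sum_r\dot X_r^-$ the amounts
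\[
-\frac12-\frac{S_j}{2j}+j\dot U,\qquad\frac12+\frac{\dot U}{\alpha},\qquad(N-j)\dot U.
\]
The conditions $\sum_r\dot X_r^-=0$ are thus smooth equations of the form
\[
\eps HF_j-\frac{S_j}{2j}+O(\eps^2+|\eta|^2)=0\qquad(2\le j\le N).
\]
Fix $\eta_1=-\eps HM$. At the origin, the Jacobian with respect to $(\eta_2,\dots,\eta_N)$ is triangular with nonzero diagonal. The implicit function theorem gives an exact solution, smooth in $\eps$, with
\begin{equation}\label{eq:eta}
\eta_1=-\eps HM,\qquad\eta_2=\eps HM+O(\eps^2),\qquad\eta_i=\eps H\xi_i+O(\eps^2)\quad(i\ge3).
\end{equation}
For small $\eps$ we have $|\eta_i|\le1/2$, and every slope $k_r^\sigma$ is at least $\alpha$.

\paragraph{The intercepts.} Put
\[
h_1=\lambda_2-(X_1^+-X_1^-)(\lambda_2),\qquad h_i=-(X_i^+-X_i^-)(\lambda_i)\quad(i\ge2),
\]
so that $h_i=h_i^0+O(\eps)$. Define the numbers $y_r^\sigma$ and $T$ by the square linear system
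\begin{equation}\label{eq:y}
\begin{gathered}
y_i^+-y_i^-=h_i,\qquad\rho k_r^-y_r^--k_r^+y_r^+=T\quad(r\ne0),\qquad\sum_ry_r^\sigma=1,\\
(y_0^+,y_0^-)=(\tau,\tau+\zeta T)\ \text{ in (a)},\qquad y_0^\pm=\tau+\zeta\eps F(\Lambda)\ \text{ in (b)}.
\end{gathered}
\end{equation}
At $\eps=0$ this system has a unique solution. In it, $T=(\rho-1)(1-\tau)/H$ and $y_i^-=(T+h_i^0)/(\rho-1)$, and $y_*^+=y_*^--\Lambda$ is the left side of the second inequality in \eqref{eq:alpha}. The system therefore remains solvable for small $\eps$, all $y_r^\sigma$ lie in $(0,1)$, and
\begin{equation}\label{eq:margin}
0<T<\rho\alpha,\qquad y_i^->2\alpha,\qquad y_*^+>2N\alpha,
\end{equation}
with margins bounded away from zero as $\eps\to0$.

\paragraph{The network.} Identify $\sn$ with $\sigma=+1$ and $\sa$ with $\sigma=-1$. With $B$ large enough to make all intercepts positive, the actual prior and costs are
\begin{equation}\label{eq:actual}
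\begin{aligned}
\text{(a)}\quad&p=1/(1+\rho),&c_r^\sn&=\hc_r^++B,&c_r^\sa&=\rho\,\hc_r^-+T+B;\\
\text{(b)}\quad&p=1/2,&c_r^\sn&=\hc_r^++B,&c_r^\sa&=\hc_r^-+B.
\end{aligned}
\end{equation}
In both versions $c_0$ does not depend on the state. In (a), \eqref{eq:y} makes every intercept independent of the state, and $\rho k_r^->k_r^+$ for $r\ne0$. So (a) is an incident network.

In (a) we have $p\rho=1-p$. Hence, in both versions, cost differences weighted by the prior are a fixed positive multiple of those in the normalized game. For every $(\pi,\lambda)$, the two games thus have the same equilibria. \emph{Through the end of Sec.~\ref{sec:many}, $\E$ denotes expectation in the normalized game.}

\subsection{Equilibrium under Full Revelation}
Let $x_r^\sigma(\lambda)=y_r^\sigma+X_r^\sigma(\lambda)$ on $[\lambda_2,\Lambda]$, and let $x_r^\sigma(\lambda)=y_r^\sigma$ on $[\Lambda,1]$.

\begin{proposition}\label{prop:full}
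For $\lambda\in[\lambda_2,1]$, $x=x(\lambda)$ is the equilibrium flow under full revelation. It has the following properties:
\begin{enumerate}
\item[(i)] $\E\,\hc_r^\sigma(x_r^\sigma)=U(\lambda)$ for all $r$, and $x_0^\sigma\ge\tau$ in both states.
\item[(ii)] In both states, $\hc_1^\sigma(x_1^\sigma)=\hc_2^\sigma(x_2^\sigma)$ and $x_1^\sigma-x_2^\sigma=\nu+\sigma\gamma$, where $\nu$ and $\gamma$ do not depend on $\sigma$, $|\nu|\le1$, and $\gamma=\lambda_2/2+O(\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\lambda\le\Lambda$. By the choice of $\eta$, the flows sum to one in each state. We have $\hc_r^\sigma(x_r^\sigma)=k_r^\sigma X_r^\sigma$, and by \eqref{eq:path} its mean over $\sigma$ is $U(\lambda)$. The derivative of $k_r^\sigma X_r^\sigma$ equals $\dot W^\sigma$ if $r$ is $\sigma$-active. Otherwise it is negative or $O(\eps)$, and so is less than $\dot W^\sigma$. An active route stays active as $\lambda$ grows. Integrating from $\lambda$ to $\Lambda$ gives
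\begin{equation}\label{eq:cheap}
\hc_r^\sigma(x_r^\sigma)\ge W^\sigma(\lambda),\quad\text{with equality if $r$ is $\sigma$-active}.
\end{equation}
The same derivatives give $x_i^-\ge y_i^--O(\eps)>0$ and $x_*^+\ge y_*^+>0$. In (a) they give $x_0^+\ge\tau$. In (b), $x_0^\pm=\tau+\zeta\eps F(\lambda)\geq\tau$.

By the choice of $h_i$, the difference $x_i^+-x_i^-$ vanishes while route $i$ is idle, and $x_1^+-x_1^-=\lambda_2$ at $\lambda_2$. For $i\le j$, its derivative on $I_j$ is $1/j+O(\eps)$. These differences are thus nonnegative, and by \eqref{eq:unit} they sum to $\lambda$. Consequently
\[
(x_*^--x_*^+)+(x_0^--x_0^+)=\lambda.
\]
The second term is $O(\zeta)$, so the first is positive. In (b) the second term is zero. In (a), routes $0$ and $*$ have equal costs in each state, and the actual cost of route $*$ is larger in state $\sa$, where it has the larger slope and the larger flow. Since $c_0$ does not depend on the state, the second term is positive.

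Now put $u_r=\min_\sigma x_r^\sigma$ and $z_r(\sigma)=x_r^\sigma-u_r$. This is a feasible profile in which $z(\sigma)$ uses only $\sigma$-active routes. By \eqref{eq:cheap} and the equality of expected costs, it is an equilibrium. Routes $1$ and $2$ are $(+)$-active throughout, so their costs agree in both states. Also $2\gamma=(x_1^+-x_1^-)-(x_2^+-x_2^-)=\lambda_2+O(\eps)$.

At $\lambda=\Lambda$, all normalized costs vanish in both states. Informing further travelers therefore leaves this flow in equilibrium, which covers $\lambda>\Lambda$.
\end{proof}

\section{Optimal Information Design on Many Routes}\label{sec:many}
We now compare full revelation with an arbitrary $\pi$. Fix $\lambda\in[0,1]$, and let $f(s)=u+z(s)$ be an equilibrium for $(\pi,\lambda)$. Write
\[
\bar c_r(s)=\E[\hc_r^\sigma(f_r(s))\mid s],\qquad m_s=\E[\sigma\mid s].
\]
We measure the noise in $\pi$ by
\[
e=\E[1-m_s^2]=\E\,\mathrm{Var}(\sigma\mid s)=\E|\sigma-m_s|.
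\]
We first show that all routes stay in use (Lemma \ref{lem:interior}). Next, noise moves the flows by at most a constant times $e$ (Lemma \ref{lem:stable}). Finally, it moves the difference between routes $1$ and $2$ by at least a constant times $e$, in a known direction (Lemma \ref{lem:twin}).

\begin{lemma}\label{lem:interior}
All routes have the same expected normalized cost, which we denote by $\hat U$. Moreover, $f_0(s)=\tau+O(\zeta)$ and $|\hc_r^\sigma(f_r(s))|\le2\rho$ for all $r,s,\sigma$.
\end{lemma}

\begin{proof}
A route with positive flow after every signal has minimum expected cost. Indeed, either uninformed travelers use it, or it is a cheapest route after every signal. Note also that $|\hc_*^\sigma|\le\alpha$ on $[0,1]$.

Let $r\neq *$. For each $s$, we have $\hc_r^\sigma(f_r(s))\le\alpha$ for at least one $\sigma$. If $z_r(s)>0$, this follows from $\bar c_r(s)\le\bar c_*(s)$. If $f_r(s)=u_r>0$, it follows from $\E\hc_r^\sigma(u_r)\le\E\bar c_r\le\E\bar c_*$. If $f_r(s)=0$, the cost is negative. Hence
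\[
f_i(s)\le y_i^++2\alpha,\qquad f_0(s)\le y_0^-+\rho\zeta\alpha.
\]
By \eqref{eq:margin}, $f_*(s)\ge y_*^+-2N\alpha-O(\zeta)>0$. So route $*$ has minimum expected cost.

For each $s$, we also have $\hc_r^\sigma(f_r(s))\ge-\alpha$ for at least one $\sigma$. Otherwise $\hc_r^\sigma(u_r)<-\alpha$ for both $\sigma$. Then $\bar c_r(s')\le\bar c_*(s')$ for every signal $s'$: by \eqref{eq:BWE} if $z_r(s')>0$, and because $f_r(s')=u_r$ if not. The inequality is strict at $s$, which contradicts the minimality of route $*$. Hence
\[
f_i(s)\ge y_i^--2\alpha>0,\qquad f_0(s)\ge y_0^+-\rho\zeta\alpha>0.
\]
Every route therefore has minimum expected cost. The bounds on $f_0(s)$ give $f_0(s)=\tau+O(\zeta)$ and $|\hc_0^\sigma(f_0(s))|\le T+\rho\alpha\le2\rho$. All other costs are at most $3/2$ in absolute value.
\end{proof}

The next proof adapts the standard strong monotonicity argument for the sensitivity of traffic equilibria \cite{DN}. We need a bound that is linear in $e$, with a constant that does not depend on $M$ or on the steep slope of route $0$.

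\begin{lemma}\label{lem:stable}
Let $\lambda\ge\lambda_2$, $x=x(\lambda)$ and $\underline k_r=\min_\sigma k_r^\sigma$. Then
\[
\E|f_r(s)-x_r^\sigma|\le Ke/\sqrt{\underline k_r}\qquad\text{for every }r.
\]
\end{lemma}

\begin{proof}
Put $G=2\rho$. Keep $u$ fixed, and let $\phi^\sigma\ge u$ be the total flow when the informed travelers learn $\sigma$ and reach a Wardrop equilibrium among themselves.

We first compare $f$ with $\phi$. Fix $s$ and $\sigma$. By Lemma \ref{lem:interior}, $|\hc_r^\sigma(f_r(s))-\bar c_r(s)|\le G|\sigma-m_s|$. Take any routes $r,r'$ with $f_r(s)>\phi_r^\sigma$ and $f_{r'}(s)<\phi_{r'}^\sigma$. Informed travelers use $r$ in $f(s)$ and $r'$ in $\phi^\sigma$, so
\[
\hc_r^\sigma(f_r(s))\le\hc_{r'}^\sigma(f_{r'}(s))+2G|\sigma-m_s|,\qquad\hc_{r'}^\sigma(\phi_{r'}^\sigma)\le\hc_r^\sigma(\phi_r^\sigma).
\]
Adding these inequalities gives
\[
k_r^\sigma|f_r(s)-\phi_r^\sigma|+k_{r'}^\sigma|f_{r'}(s)-\phi_{r'}^\sigma|\le2G|\sigma-m_s|.
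\]
Every route on which the two flows differ belongs to such a pair. Therefore
\begin{equation}\label{eq:step1}
\E\bigl[k_r^\sigma|f_r(s)-\phi_r^\sigma|\bigr]\le2Ge\qquad\text{for every }r.
\end{equation}

We next compare $\phi$ with $x$. Let $\underline x=\min\{x^+,x^-\}$, taken coordinatewise. Its total mass is at least $1-\lambda$. So there is a vector $v$ of total mass $1-\lambda$ with $\min\{u,\underline x\}\le v\le\underline x$. Since $u\le\phi^\sigma$ for both $\sigma$,
\begin{equation}\label{eq:uv}
\|u-v\|_1=2\sum_r(u_r-v_r)_+\le2\sum_r(u_r-\underline x_r)_+\le4\,\E\|\phi^\sigma-x^\sigma\|_1.
\end{equation}
Let $J^2=\E\sum_rk_r^\sigma(\phi_r^\sigma-x_r^\sigma)^2$. Then
\[
J^2\le\E[\hc^\sigma(\phi^\sigma)\cdot(\phi^\sigma-x^\sigma)]\le\E[\hc^\sigma(\phi^\sigma)]\cdot(u-v)\le2Ge\,\|u-v\|_1.
\]
The first inequality holds because $x$ is an equilibrium and $\phi$ is feasible under full revelation, so that $\E[\hc^\sigma(x^\sigma)\cdot(\phi^\sigma-x^\sigma)]\ge0$. The second holds because $\phi^\sigma-u$ uses only cheapest routes, and $x^\sigma-v$ is a nonnegative vector of the same mass. The third holds because $u-v$ sums to zero and, by \eqref{eq:step1}, each $\E\hc_r^\sigma(\phi_r^\sigma)$ is within $2Ge$ of $\hat U$.

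By Cauchy--Schwarz, $\E\|\phi^\sigma-x^\sigma\|_1\le J\sqrt{(N+2)/\alpha}$. With \eqref{eq:uv}, this gives $J\le8Ge\sqrt{(N+2)/\alpha}$. Finally,
\[
\E|f_r(s)-x_r^\sigma|\le\frac{2Ge}{\underline k_r}+\frac J{\sqrt{\underline k_r}}\le\frac{Ke}{\sqrt{\underline k_r}},
\]
because $\underline k_r\ge\alpha$.
\end{proof}

\begin{lemma}\label{lem:twin}
Let $\lambda'\in[\lambda_2,1]$ and $\Delta_r=f_r(s)-x_r^\sigma(\lambda')$. With $\gamma$ as in Proposition \ref{prop:full} at $\lambda'$,
\[
\E[\sigma(\Delta_1-\Delta_2)]\le-\gamma e+O(\eps)\,(\E|\Delta_1|+\E|\Delta_2|).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:BWE}, $(z_1(s)-z_2(s))(\bar c_1(s)-\bar c_2(s))\le0$ for each $s$. By Lemma \ref{lem:interior}, $\E[\bar c_1-\bar c_2]=0$, so adding a constant to the first factor does not change the expectation of this product. Thus
\[
\E\bigl[(f_1-f_2-\nu)\,(\hc_1^\sigma(f_1)-\hc_2^\sigma(f_2))\bigr]\le0.
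\]
Put $Y=\Delta_1-\Delta_2$. By Proposition \ref{prop:full}(ii), the first factor equals $\sigma\gamma+Y$ and is at most $2$ in absolute value. The second factor equals $Y+\sigma(\eta_1\Delta_1-\eta_2\Delta_2)$. Hence
\[
\gamma\,\E[\sigma Y]+\E Y^2\le O(\eps)\,(\E|\Delta_1|+\E|\Delta_2|).
\]
Since $Y+\sigma\gamma$ is a function of $s$, we have $\E Y^2\ge\E\,\mathrm{Var}(Y\mid s)=\gamma^2e$. Dividing by $\gamma$ completes the proof.
\end{proof}

These lemmas determine the optimal spillover.

\begin{theorem}\label{thm:main}
Let $0<\delta<\Lambda<1-\tau$. Let $F:[\delta,1]\to[0,\infty)$ be continuous and piecewise affine, with $k$ pieces on $[\delta,\Lambda]$, and constant on $[\Lambda,1]$. There is a parallel network with $k+5$ routes, two states, affine costs and a state-independent protected route, and there are constants $\kappa>0$ and $C\ge0$, such that
\[
V(\lambda)=C+\kappa F(\lambda)\quad\text{for }\lambda\in[\delta,1],\qquad V(\lambda)>V(\delta)\quad\text{for }\lambda\in[0,\delta).
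\]
Full revelation is optimal for every $\lambda\ge\delta$. Either one of the following can be required in addition:
\begin{enumerate}
\item[(a)] the network is an incident network;
\item[(b)] $C=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the network \eqref{eq:actual}. Given $(\pi,\lambda)$, let $\lambda'=\max\{\lambda,\lambda_2\}$ and define $\Delta_r$ as in Lemma \ref{lem:twin}. By Lemma \ref{lem:interior} and Proposition \ref{prop:full}(i), the number $\Gamma=\hat U-U(\lambda')$ equals $\E[k_r^\sigma\Delta_r]$ for every $r$. Thus
\[
\E\Delta_i=\Gamma-\eta_i\E[\sigma\Delta_i],\qquad\E\Delta_*=\Gamma/\alpha.
\]
Since $\sum_r\Delta_r=0$, we get $H\Gamma=\sum_i\eta_i\E[\sigma\Delta_i]-\E\Delta_0$. By \eqref{eq:eta},
\begin{equation}\label{eq:key}
\Gamma=-\eps M\,\E[\sigma(\Delta_1-\Delta_2)]+\eps\sum_{i\ge3}\xi_i\,\E[\sigma\Delta_i]+O(\eps^2)\sum_i\E|\Delta_i|-\frac{\E\Delta_0}{H}.
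\end{equation}

Suppose that $\lambda\ge\lambda_2$. Lemma \ref{lem:stable} gives $\E|\Delta_i|\le2Ke$ and $\E|\Delta_0|\le K\sqrt\rho\,\eps^2e$. By Lemma \ref{lem:twin} and \eqref{eq:KM},
\begin{equation}\label{eq:large}
\hat U-U(\lambda)\ge\eps e\Bigl(\frac{M\lambda_2}2-2K\Xi-O(\eps)\Bigr)=\eps e\,(1-O(\eps))\ge0.
\end{equation}

Suppose that $\lambda<\lambda_2$. Then $|\E[\sigma f_i]|=|\E[\sigma z_i]|\le\lambda_2/2$, and the same bound holds for $x_i(\lambda_2)$. So $|\E[\sigma\Delta_i]|\le\lambda_2$. By Lemma \ref{lem:twin}, the first term of \eqref{eq:key} is at least $-O(\eps^2)$. By Lemma \ref{lem:interior}, $\Delta_0=O(\zeta)$. Hence $\Gamma\ge-\eps\Xi\lambda_2-O(\eps^2)\ge-3\eps/4$. Since $U(\lambda_2)=U(\delta)+\eps$,
\begin{equation}\label{eq:small}
\hat U\ge U(\delta)+\eps/4.
\end{equation}

It remains to pass from costs to spillover. Under the actual prior, \eqref{eq:y} and \eqref{eq:actual} show that the mean of $f_0-\tau$ is $\Psi(\hat U)$, where
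\[
\Psi(t)=\zeta\,\bigl(2(1-p)t+pT\bigr)\ \text{ in (a)},\qquad\Psi(t)=\zeta\,\bigl(t+\eps F(\Lambda)\bigr)\ \text{ in (b)}.
\]
Thus $L(\pi,\lambda)\ge\Psi(\hat U)$. For $\lambda\geq\lambda_2$, full revelation has spillover exactly $\Psi(U(\lambda))$, because $x_0^\sigma\ge\tau$. Since $\Psi$ is increasing, \eqref{eq:large} shows that full revelation is optimal and $V(\lambda)=\Psi(U(\lambda))=C+\kappa F(\lambda)$ on $[\lambda_2,1]$. In (a), $\kappa=2(1-p)\zeta\eps$ and $C=\zeta pT-\kappa F(\Lambda)$, which is positive for small $\eps$. In (b), $\kappa=\zeta\eps$ and $C=0$. The inequality $V(\lambda)>V(\delta)$ follows from $F(\lambda)>F(\delta)$ on $[\lambda_2,\delta)$, and from \eqref{eq:small} on $[0,\lambda_2)$.
\end{proof}

\begin{corollary}\label{cor:sets}
Let $Z\subset(0,1-\tau)$ be a nonempty finite union of closed intervals, which may be single points. There is an incident network in which $Z$ is exactly the set of minimizers of $V$ on $[0,1]$. There is also a two-state affine parallel network in which $V(\lambda)=0$ if and only if $\lambda\in Z$.
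\end{corollary}

\begin{proof}
Take $\delta=\min Z$, $\Lambda\in(\max Z,1-\tau)$ and $F(\lambda)=\mathrm{dist}(\min\{\lambda,\Lambda\},Z)$.
\end{proof}

We add three comments. Firstly, the lower bounds hold for all finite signal sets, while full revelation needs only two signals. Theorem \ref{thm:main} and Corollary \ref{cor:sets} therefore also hold for the binary structures considered in \cite{WA}.

Secondly, $W^++W^-<2U$ on $[\delta,\Lambda)$, so informed travelers are strictly better off there. Uninformed travelers would then want to subscribe, even where $F$ is increasing. In the two-route model of \cite{WA}, voluntary subscription does not raise the spillover. Here it can.

Thirdly, (a) and (b) cannot both be required when $F$ has a zero. The reason is that in an incident network with $V(0)>0$, no structure has zero spillover. To see this, let $w$ be the flow without information, so that $w_0>\tau$, and suppose that $f_0\le\tau$ after every signal. Take a signal $s$ after which $\sa$ has probability at least $p$. Some route $r$ has $f_r(s)>w_r$. At the flow $f_r(s)$, both its prior and its posterior expected cost exceed $c_0(w_0)$. Informed travelers therefore avoid it after $s$, so $u_r=f_r(s)>0$. But then uninformed travelers use a route that costs more than route $0$ in expectation, a contradiction.

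\section{Impact of a Third Route}\label{sec:three}
Two examples show that Theorem \ref{thm:two} already fails with three affine routes. In both, $p=1/2$. For convenient numbers, we measure flow in units in which total demand is $D$, and we list routes in the order $0,1,2$.

\begin{example}[No finite factor]
Let $D=20$, $\tau=3$, and
\[
c_0=f+9,\qquad(c_1^\sn,c_1^\sa)=(f,\,3f),\qquad(c_2^\sn,c_2^\sa)=(f+4,\,f).
\]
Reveal the state to a mass of $4$. Let $u=(3,5,8)$, and let the informed travelers take route $1$ in state $\sn$ and route $2$ in state $\sa$. The costs are $(12,9,12)$ and $(12,15,12)$, so this is an equilibrium. Hence $V(1/5)=0$.

If everyone is informed and state $\sa$ has posterior probability $\beta$, all three routes are used and
\[
f_0-3=\frac{(4\beta-1)(3-2\beta)}{3+4\beta}.
\]
The positive part of this expression is at least $(4\beta-1)/7$, with equality at $\beta=1/4$ and $\beta=1$. Since $\beta$ has mean $1/2$, we get $V(1)=1/7$. For comparison, $V(0)=2/5$.
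\end{example}

\begin{example}[An incident network]
Let $D=21$, $\tau=1$, and
\[
c_0=25f+160,\qquad(c_1^\sn,c_1^\sa)=(10f,\,20f),\qquad(c_2^\sn,c_2^\sa)=(2f+185,\,8f+185).
\]
Without information the flow is $(2,14,5)$, so $V(0)=1$.

Suppose that everyone is informed, and put $m=2\beta-1$. The flows at which the routes have posterior cost $210+25m$ are nonnegative, and their sum is
\[
(2+m)+\Bigl(14-\frac{9m}{3+m}\Bigr)+\Bigl(5+\frac{10m}{5+3m}\Bigr)=21-\frac{3m^2(1-m)}{(3+m)(5+3m)}\le21.
\]
The equilibrium cost is therefore at least $210+25m$, and $f_0\ge2+m$. Since $m$ has mean zero, $V(1)=1$: no public signal to all travelers is of any use.

Now reveal the state to a mass of $0.69$. Let $u=(1.64,\,13.745,\,4.925)$, and let the informed travelers take route $1$ in state $\sn$ and route $0$ in state $\sa$. The costs are $(201,\,144.35,\,194.85)$ and $(218.25,\,274.9,\,224.4)$, with mean $209.625$ on every route. This is an equilibrium with spillover $0.985<V(1)$.
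\end{example}

\section{Concluding Remarks}
On two affine routes, an authority can always compensate for a larger audience by adding noise. With polynomial costs of degree $d$, as in Theorem \ref{thm:two}, it can do so only up to a factor of $d$. With many affine routes, the best informed fractions can form any nonempty finite union of closed intervals in $(0,1-\tau)$, so the threshold result of \cite{WA} has no general extension to parallel networks.

Our construction uses a very steep protected route, and in version (a) the variations of $V$ are small compared with $C$. We leave open how large $V(\mu)/V(\lambda)$ can be, for $\mu>\lambda$, in incident networks, and how the answer depends on the ratios between the slopes.

\begin{thebibliography}{99}
\bibitem{WA} M. Wu and S. Amin, ``Information design for regulating traffic flows under uncertain network state,'' \emph{Allerton Conference}, 2019. arXiv:1908.07105.
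\bibitem{ZS} Y. Zhu and K. Savla, ``Information design in nonatomic routing games with partial participation: Computation and properties,'' \emph{IEEE Transactions on Control of Network Systems}, 2022. arXiv:2005.03000.
\bibitem{MJ} H. S. Mahmassani and R. Jayakrishnan, ``System performance and user response under real-time information in a congested traffic corridor,'' \emph{Transportation Research Part A}, 1991.
\bibitem{WAO} M. Wu, S. Amin, and A. E. Ozdaglar, ``Value of information in Bayesian routing games,'' \emph{Operations Research}, 2021. arXiv:1808.10590.
\bibitem{BCKS} U. Bhaskar, Y. Cheng, Y. K. Ko, and C. Swamy, ``Hardness results for signaling in Bayesian zero-sum and network routing games,'' \emph{ACM EC}, 2016. arXiv:1512.03543.
\bibitem{GHKK} S. M. Griesbach, M. Hoefer, M. Klimm, and T. Koglin, ``Public signals in network congestion games,'' \emph{ACM EC}, 2022. arXiv:2205.09823.
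\bibitem{KG} E. Kamenica and M. Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, 2011.
\bibitem{NX} J. Nachbar and H. Xu, ``The power of signaling and its intrinsic connection to the price of anarchy,'' arXiv:2009.12903, 2020.
\bibitem{Deb} G. Debreu, ``Excess demand functions,'' \emph{Journal of Mathematical Economics}, 1974.
\bibitem{DN} S. Dafermos and A. Nagurney, ``Sensitivity analysis for the asymmetric network equilibrium problem,'' \emph{Mathematical Programming}, 1984.
\end{thebibliography}
\end{document}
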